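\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Wmc}{W_{\mathrm{mc}}}
\newcommand{\GW}{\alpha_{\mathrm{GW}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title{Bi-stability without Penalty: Local Minima and Dynamics in Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the coupling between oscillators is enough to produce discrete solutions of the max-cut problem. Tong and Muehlebach gave a class of couplings whose global minima are binary if the maximum cut is unique, and left the case of local minima open. We prove that all local minima are binary, on all connected graphs, if and only if the coupling is strictly concave on $[0,\pi]$. Sufficiency holds for spins on a sphere of any dimension. We then list the local minima and determine their exact worst-case approximation ratio, which depends only on the two end slopes of the coupling and can be any number in $[0,1)$. Finally, we show that noisy gradient dynamics with a smoothed concave coupling become nearly binary in polynomial time. This yields an Ising machine without penalty terms whose expected approximation ratio approaches the Goemans--Williamson constant as the dimension of the spins grows.
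\end{abstract}

\section{Introduction}

A dissipative physical system lowers its energy as it evolves, and so it can serve as an optimization algorithm. If the problem is combinatorial, two difficulties arise. The state is continuous, whereas the answer must be discrete. Moreover, the system has no reason to come rest at a global minimum.

Oscillator-based Ising machines \cite{WR} handle the first difficulty with an external signal. This sub-harmonic injection locking pushes each phase towards $0$ or $\pi$, a behavior known as \emph{bi-stability}. Tong and Muehlebach \cite{TM} identified the signal with a penalty added to the rank-two relaxation of max-cut \cite{BMZ}. Their main theorem dispenses with the penalty: if the coupling function satisfies $g(x)\ge 1-2x/\pi$ on $[0,\pi]$ and the maximum cut is unique, then the global minimum of the energy is binary and encodes this cut. They observed binary local minima in simulations and asked for a proof that accounts for them. Steinerberger \cite{St1}, who bounded the rounding of global minima for general $g$, had also asked which couplings give good energy landscapes.

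The closest results beyond global minima concern the linear coupling $1-2x/\pi$ on the circle. Steinerberger \cite{St2} showed that rotating clusters of oscillators deforms any state into a binary one without raising the energy. Erementchouk, Shukla and Mazumder \cite{ESM} showed that the dynamics end in a state all of whose roundings are at least as good as the best rounding of the initial state, and that a binary state is a local minimum only if it is a maximum cut. The linear coupling is not bi-stable, however. On a cycle of $n$ equally spaced oscillators its energy is locally constant, and rounding cuts just two edges. With an explicit penalty, Banerjee, Mahapatra and Chaudhury \cite{BMC} obtain a relaxation whose local minima are the cuts that no single flip improves; in general, such cuts guarantee only the ratio $1/2$. On higher-dimensional spheres, Bilyk, Dai and Matzke \cite{BDM} proved that powers greater than one of the geodesic distance are globally maximized, among probability measures, by two antipodal masses.

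There is also work on running times. Langevin dynamics on products of spheres can solve the semidefinite relaxation \cite{LE}, after which the solution has to be rounded. Given such a solution, specially designed diffusions round it with the Goemans--Williamson ratio \cite{EN}.

In this article we answer the question of \cite{TM}, and we do so for relaxations of every rank. Theorem~\ref{thm:main} shows that strict concavity is necessary and sufficient for all local minima to be binary, with no uniqueness assumption. The reason is that a virtual injection locking signal with a random axis preserves every angle on average, and therefore lowers a concave energy. Theorem~\ref{thm:ratio} identifies the local minima and their exact worst-case quality. Theorem~\ref{thm:dyn} shows that gradient dynamics with a smoothed coupling come close to binary states. Corollary~\ref{cor:gw} turns this into a polynomial-time machine whose approximation ratio approaches $0.878$.

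\section{Vector relaxations of max-cut with generalized coupling}

Throughout, $G=(V,E)$ is a connected graph on $V=\{1,\dots,n\}$, $n\ge2$. Its edges carry positive weights, scaled so that $a_{ij}\ge1$, and $m$ is the total weight. For $\sigma\in\{-1,1\}^n$, let $W(\sigma)$ be the weight of the edges with $\sigma_i\ne\sigma_j$, and let $\Wmc=\max_\sigma W(\sigma)$. A uniformly random cut shows that $\Wmc\ge m/2$.

A configuration of rank $d\ge2$ is a point $u\in(\Sp^{d-1})^n$. We write $x_{ij}=\angle(u_i,u_j)\in[0,\pi]$. Phase oscillators correspond to $d=2$.

\begin{definition}
A \emph{coupling} is a continuous function $g:[0,\pi]\to[-1,1]$ with $g(0)=1$ and $g(\pi)=-1$. Its energy is
\[
L(u)=\sum_{\{i,j\}\in E}a_{ij}\,g(x_{ij}).
\]
A configuration is \emph{binary}, with spins $\sigma$, if $u_i=\sigma_ip$ for some unit vector $p$ and all $i$. Local minima are not required to be strict.
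\end{definition}

We will use the random rounding formula of \cite{GW}. If a nonzero random vector $z$ has an orthogonally invariant law, then for all unit vectors $p,p'$,
\begin{equation}\label{eq:round}
\mathbb P\big(\sign\ip zp\ne\sign\ip z{p'}\big)=\angle(p,p')/\pi .
\end{equation}
Thus random rounding of $u$ has expected value
\[
R(u)=\frac1\pi\sum_{\{i,j\}\in E}a_{ij}x_{ij}\le\Wmc .
\]
As in \cite{TM}, a coupling with $g(x)\ge1-2x/\pi$ satisfies $L\ge m-2R\ge m-2\Wmc$, so every maximum cut is a global minimum. This applies to every concave coupling. The inequality $g(x)\ge1-2x/\pi$ forces the even periodic extension of $g$ to have a corner at $\pi$. For this reason we omit the differentiability assumption of \cite{TM}, which their proof does not use.

\section{Which couplings make every local minimum binary?}

\subsection{Injection locking with a random axis}

For $\xi\in\Sp^{d-1}$, consider the following vector field on the sphere and its flow:
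\[
X_\xi(p)=\ip\xi p\big(\xi-\ip\xi p\,p\big),\qquad
\Psi^\xi_t(p)=\frac{Mp}{|Mp|},\quad M=I+(e^t-1)\xi\xi^\top .
\]
Both act on a configuration by acting on all of its spins. For $d=2$ and $\xi=(\cos\varphi,\sin\varphi)$, the flow is $\dot\theta=-\frac12\sin2(\theta-\varphi)$, which is sub-harmonic injection locking with phase $\varphi$. Engel and Shalova \cite{ES} use related fields as a common noise that drives particles to equal or antipodal positions. Here they serve only as test deformations and are not part of the dynamics. From now on, $\xi$ is uniform on $\Sp^{d-1}$.

\begin{proposition}\label{prop:mean}
Let $x=\angle(p,p')$ and $x(t)=\angle(\Psi_t^\xi p,\Psi_t^\xi p')$.
\begin{enumerate}
\item[(i)] $\E_\xi\, x(t)=x$ for all $t$. If $x\in\{0,\pi\}$, then $x(t)=x$ for all $\xi$.
\item[(ii)] If $0<x<\pi$ and $t\ne0$, then $x(t)$ is not almost surely constant.
\item[(iii)] If $g$ is a polynomial in $\cos x$, then
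\begin{equation}\label{eq:second}
\E_\xi\,X_\xi^2L=\frac4{d(d+2)}\sum_{\{i,j\}\in E}a_{ij}\sin^2(x_{ij})\,g''(x_{ij}),
\end{equation}
where $X_\xi^2L$ is the second derivative of $L$ along the flow.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $z$ be a standard Gaussian vector independent of $\xi$. We have $\sign\ip z{\Psi_t^\xi p}=\sign\ip{Mz}p$, and the law of $Mz$ is orthogonally invariant. Applying \eqref{eq:round} to $z$ conditionally on $\xi$, and then to $Mz$, gives $\E_\xi\,x(t)=x$. The second claim holds because $\Psi_t^\xi$ is an odd map.

(ii) Write $p,p'=\cos(x/2)e_1\pm\sin(x/2)e_2$ with $e_1,e_2$ orthonormal. For $\xi=e_1$ we get $\tan(x(t)/2)=e^{-t}\tan(x/2)$. Hence $x(t)\ne x=\E_\xi\,x(t)$ for all $\xi$ near $e_1$.

(iii) Edges with angle $0$ or $\pi$ contribute zero to both sides. For $0<x<\pi$, the angle $x(t)$ is smooth in $(t,\xi)$. With $\xi_k=\ip\xi{e_k}$, we find at $t=0$
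\[
\frac{d}{dt}\cos x(t)=2\ip\xi p\ip\xi{p'}-\cos x\,\big(\ip\xi p^2+\ip\xi{p'}^2\big)=\sin^2x\,(\xi_1^2-\xi_2^2).
\]
Since $\E\,\xi_1^4=3\,\E\,\xi_1^2\xi_2^2=\frac3{d(d+2)}$, this gives $\E_\xi\,\dot x(0)^2=\frac{4\sin^2x}{d(d+2)}$. By (i), $\E_\xi\,\ddot x(0)=0$. The chain rule now yields \eqref{eq:second}.
\end{proof}

\subsection{Strict concavity is necessary and sufficient}

\begin{theorem}\label{thm:main}
For a coupling $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is strictly concave on $[0,\pi]$.
\item[(b)] For every rank $d\ge2$ and every connected weighted graph, every local minimum of $L$ is binary.
\item[(c)] For $d=2$ and every unweighted cycle of even length, every local minimum of $L$ is binary.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $u$ be non-binary. As $G$ is connected, some edge has $0<x_{ij}<\pi$. By Proposition~\ref{prop:mean} and Jensen's inequality, which is strict for this edge,
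\[
\E_\xi\,L(\Psi_t^\xi u)<L(u)\qquad\text{for every }t>0 .
\]
Since $\Psi_t^\xi u\to u$ uniformly in $\xi$ as $t\to0$, the point $u$ is not a local minimum. This proves (b), and (b) clearly implies (c).

Now suppose that (a) fails. We first find an interval $[a,b]\subseteq[0,\pi]$, an even $n\ge4$ and an integer $k$ such that the minimum of $\sum_ig(y_i)$ over
\[
P=\Big\{y\in[a,b]^n:\ \sum_iy_i=2\pi k\Big\}
\]
is attained at a point of $(a,b)^n$.

If $g$ is concave, then it is affine on some interval $[a,b]$ with $a<b$. Choose $n$ and $k$ with $2\pi k/n\in(a,b)$. The sum is constant on $P$, and we take $y_i=2\pi k/n$.

If $g$ is not concave, there is an interval $[a,b]$ on which the difference $h$ between $g$ and its chord has a negative minimum $-\gamma$, attained at some $x_0\in(a,b)$. By Dirichlet's approximation theorem, there are a positive multiple $n$ of $4$ and an integer $k$ for which $\eta=2\pi k-nx_0$ is so small that $x_0+\eta\in(a,b)$ and $h(x_0+\eta)<0$. At the point $(x_0+\eta,x_0,\dots,x_0)\in P$ we have $\sum_ih(y_i)<-(n-1)\gamma$. At any point with a coordinate in $\{a,b\}$ we have $\sum_ih(y_i)\ge-(n-1)\gamma$. Since $\sum_ig(y_i)-\sum_ih(y_i)$ is constant on $P$, every minimizer lies in $(a,b)^n$.

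Given such a minimizer $y$, place the vertices of the $n$-cycle at the phases $\theta_i=y_1+\dots+y_i$. The edge angles are $y_1,\dots,y_n$, so this configuration is not binary. After any small change of the phases, the edge angles still form a point of $P$. The configuration is therefore a local minimum, and (c) fails.
\end{proof}

\begin{remark}
An even cycle has a unique maximum cut. Strict concavity is thus necessary even under the hypotheses on the graph in \cite{TM}. For $d=2$, sufficiency also follows from the cluster rotations of \cite{St2}, along which all angles change linearly. That linearity is lost for $d\ge3$, and Proposition~\ref{prop:mean} restores it on average.
\end{remark}

\section{How good are the binary local minima?}

For a strictly concave coupling, define the end slopes and their ratio by
\[
s_0=\lim_{y\downarrow0}\frac{1-g(y)}y,\qquad s_\pi=\lim_{y\downarrow0}\frac{g(\pi-y)+1}y,\qquad \rho=\frac{s_0}{s_\pi}.
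\]
Here $0\le s_0<2/\pi<s_\pi\le\infty$, so $\rho\in[0,1)$, with $\rho=0$ if $s_\pi=\infty$. Given spins $\sigma$ and a set $S\subseteq V$, consider the edges with exactly one endpoint in $S$. Let $c(S)$ be the weight of those that $\sigma$ cuts, and $\bar c(S)$ the weight of the others.

\begin{theorem}\label{thm:ratio}
Let $g$ be a strictly concave coupling and let $d\ge2$.
\begin{enumerate}
\item[(i)] The local minima of $L$ are exactly the binary configurations whose spins satisfy
\begin{equation}\label{eq:cut}
c(S)>\rho\,\bar c(S)\qquad\text{for all }\emptyset\ne S\subsetneq V .
\end{equation}
They are strict up to a common rotation.
\item[(ii)] Every local minimum satisfies $W(\sigma)\ge\frac{2\rho}{1+\rho}\Wmc$.
\item[(iii)] For every $g$ and $d$, this constant is the best possible, even among unweighted graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A local minimum is binary by Theorem~\ref{thm:main}. Rotating the axis of the spins in $S$ by an angle $t$ changes the energy by
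\[
\phi(t)=c(S)\big(g(\pi-t)+1\big)-\bar c(S)\big(1-g(t)\big).
\]
By connectivity $c(S)+\bar c(S)>0$, so $\phi$ is strictly concave and $\phi(t)/t$ is strictly decreasing. Since $\phi(t)\ge0$ for small $t$, the limit of $\phi(t)/t$ at $0$ is positive. This forces $c(S)>0$ and $s_\pi c(S)>s_0\bar c(S)$, which gives \eqref{eq:cut}.

Conversely, let $u^0$ be binary and satisfy \eqref{eq:cut}. There are finitely many sets $S$, so we can choose finite $b_0>s_0$, $b_\pi<s_\pi$ and $\gamma>0$ such that
\[
b_\pi c(S)-b_0\bar c(S)\ge\gamma\big(c(S)+\bar c(S)\big)\qquad\text{for all }S\subseteq V.
\]
For $u$ near $u^0$, the angles $y_{ij}=\angle(\sigma_iu_i,\sigma_ju_j)$ are small. Hence $g(x_{ij})\ge-1+b_\pi y_{ij}$ on cut edges and $g(x_{ij})\ge1-b_0y_{ij}$ on the others. Let $S_z=\{i:\ip z{\sigma_iu_i}>0\}$ with $z$ standard Gaussian. By \eqref{eq:round},
\[
L(u)-L(u^0)\ge\pi\,\E\big[b_\pi c(S_z)-b_0\bar c(S_z)\big]\ge\gamma\sum_{\{i,j\}\in E}a_{ij}y_{ij}.
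\]
The last sum is positive unless $u$ is a rotation of $u^0$.

(ii) Let $\sigma^*$ be a maximum cut. Let $A$, $B$ and $C$ be the weights of the edges cut by $\sigma$ only, by $\sigma^*$ only, and by both. The inequality $c(S)\ge\rho\,\bar c(S)$ holds for all $S\subseteq V$. For $S=\{i:\sigma_i\ne\sigma_i^*\}$ it reads $A\ge\rho B$, and for $S=\{i:\sigma_i^*=1\}$ it reads $C\ge\rho B$. Therefore
\[
(1+\rho)W(\sigma)-2\rho\Wmc=(1+\rho)A+(1-\rho)C-2\rho B\ge0 .
\]

(iii) Take the complete tripartite graph with parts of sizes $\ell$, $\ell$ and $k=\lfloor\rho\ell\rfloor+1$. Let $\sigma$ separate the third part from the other two. Every triangle has one uncut edge and two cut edges. If its uncut edge leaves $S$, then so does one of its cut edges. An uncut edge lies in $k$ triangles and a cut edge lies in $\ell$, so $k\,\bar c(S)\le\ell\,c(S)$. Since $k>\rho\ell$ and the graph is connected, \eqref{eq:cut} holds. Finally, $W(\sigma)=2k\ell$ and $\Wmc\ge\ell(\ell+k)$. The ratio is at most $2k/(\ell+k)$, which tends to $2\rho/(1+\rho)$ as $\ell\to\infty$.
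\end{proof}

Every ratio in $[0,1)$ is realized by a parabola. For $0<\varepsilon\le1$, let
\[
q_\varepsilon(x)=1-2(1-\varepsilon)\frac x\pi-2\varepsilon\frac{x^2}{\pi^2},
\qquad\text{so that}\qquad s_0=\frac{2(1-\varepsilon)}\pi,\quad s_\pi=\frac{2(1+\varepsilon)}\pi .
\]

\begin{corollary}\label{cor:eps}
For $g=q_\varepsilon$ and any rank, every local minimum is binary and has $W(\sigma)\ge(1-\varepsilon)\Wmc$. If the weights are integers and $\varepsilon<1/m$, the local minima are exactly the maximum cuts.
\end{corollary}

\begin{proof}
Here $2\rho/(1+\rho)=1-\varepsilon$. If $\varepsilon<1/m$, then $W(\sigma)>\Wmc-1$. Conversely, maximum cuts are global minima.
\end{proof}

\begin{remark}
The coupling proposed in \cite{TM} is $q_1$. All of its local minima are binary. But it has $\rho=0$, so \emph{every} cut whose edges form a connected spanning subgraph is a local minimum, and no positive ratio is guaranteed. A nonzero slope at $0$ removes the poor minima. Corollary~\ref{cor:eps} does not give an efficient algorithm: $L$ is not smooth at binary points, and finding a descent direction there amounts to finding a set that violates \eqref{eq:cut}.
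\end{remark}

\section{How to reach bi-stability in polynomial time?}

\subsection{Smoothed couplings and gradient dynamics}

By Theorem~\ref{thm:main}, a coupling that is differentiable on the whole circle has non-binary local minima on some graph. We therefore measure how far a state is from being binary. Let $\sigma_i(u)=\sign\ip{u_i}{u_1}$, with $\sign0=1$, and set
\[
\Phi(u)=\sum_{\{i,j\}\in E}a_{ij}\sin^2x_{ij},\qquad r(u)=\max_i|u_i-\sigma_i(u)u_1| .
\]
These quantities satisfy
\begin{equation}\label{eq:read}
r(u)^2\le2n\,\Phi(u),\qquad |W(\sigma(u))-R(u)|\le m\,r(u).
\end{equation}
Indeed, $\min_\pm|u_i\pm u_j|$ obeys the triangle inequality and is at most $\sqrt2\sin x_{ij}$. Summing along a path from vertex $1$ and using Cauchy--Schwarz gives the first bound. The second holds because $\angle(u_i,\sigma_i(u)u_1)\le\pi r(u)/2$.

Extend $q_\varepsilon$ evenly and periodically, and take its Fej\'er mean
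\[
q_{\varepsilon,N}=q_\varepsilon*F_N,\qquad F_N(y)=\frac{\sin^2(Ny/2)}{2\pi N\sin^2(y/2)} .
\]
This is a polynomial in $\cos x$ of degree less than $N$. It is bounded by $1$ and its slope is bounded by $4/\pi$. Its end values are not exactly $\pm1$, which will not matter. We consider the dynamics
\begin{equation}\label{eq:sde}
du=-\nabla L(u)\,dt+\sqrt{2\tau}\,dB,\qquad0\le\tau\le1,
\end{equation}
by which we mean the process on $(\Sp^{d-1})^n$ with generator $\tau\Delta-\ip{\nabla L}{\nabla\,\cdot\,}$. For $\tau=0$ this is the gradient flow. Densities refer to the uniform probability measure, and $H(\nu)=\int\nu\log\nu\ge0$.

With noise, the second-order optimality condition holds approximately, in expectation, after a polynomial time. The next lemma makes this precise and is proved in the appendix.

\begin{lemma}\label{lem:noise}
Let $g$ be a polynomial in $\cos x$ with $|g|\le1$, and let $\tau>0$. Suppose that $u(0)$ has a smooth positive density $\nu_0$, and let $K\ge\|\log\nu_0\|_\infty+2m/\tau$. For $t>0$, let $\nu_t$ be the density of $u(t)$. Then
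\[
\mathcal I_t:=\int|\nabla L+\tau\nabla\log\nu_t|^2\,\nu_t\le\frac{2\tau K^2}t .
\]
Moreover, every smooth vector field $Z$ with $|Z|^2\le n$ and $|\dv Z|\le nd$ satisfies
\[
\E\,(Z^2L)(u(t))\ge-\omega_t,\qquad\text{where}\quad\omega_t=\frac{nK^2}t+\frac{\tau n^2d^2}2 .
\]
\end{lemma}

\begin{theorem}\label{thm:dyn}
Let $g=q_{\varepsilon,N}$, $d\ge2$ and $\lambda=\varepsilon/4+3/\sqrt N$.
\begin{enumerate}
\item[(i)] If $\tau=0$, every trajectory converges, and its limit satisfies $R(u(\infty))\ge R(u(0))-\lambda m$. For almost every initial state, $\Phi(u(\infty))\le4m/(\varepsilon N)$.
\item[(ii)] If $\tau>0$ and $\nu_0$, $K$ are as in Lemma~\ref{lem:noise}, then for every $t>0$,
\[
\E\,\Phi(u(t))\le\frac{4m}{\varepsilon N}+\frac{2d^2\omega_t}\varepsilon,\qquad
\E\,R(u(t))\ge\E\,R(u(0))-\lambda m-\frac\tau2H(\nu_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As a distribution on the circle, $q_\varepsilon''=-4\varepsilon/\pi^2-2s_0\delta_0+2s_\pi\delta_\pi$. We have $F_N\ge0$, $\sin^2x\,F_N(x-\pi)\le2/(\pi N)$ and $s_\pi\le4/\pi$. Hence
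\[
\sin^2x\;q_{\varepsilon,N}''(x)\le\frac4{\pi^2}\Big(\frac4N-\varepsilon\sin^2x\Big),
\]
and \eqref{eq:second} gives
\begin{equation}\label{eq:curv}
\E_\xi\,X_\xi^2L\le\frac{16}{\pi^2d(d+2)}\Big(\frac{4m}N-\varepsilon\Phi\Big).
\end{equation}
Next, $y^2\le\pi^2\sin^2(y/2)$ on $[-\pi,\pi]$, so $\int_{-\pi}^\pi y^2F_N\le\pi^2/(2N)$. As $q_\varepsilon$ is $4/\pi$-Lipschitz, Cauchy--Schwarz gives $|q_{\varepsilon,N}-q_\varepsilon|\le3/\sqrt N$. Together with $0\le q_\varepsilon(x)-(1-2x/\pi)\le\varepsilon/2$, this shows that $L+2R$ takes values in an interval of length $2\lambda m$. Thus, for all $u$ and $u'$,
\begin{equation}\label{eq:value}
R(u')\ge R(u)-\lambda m-\tfrac12\big(L(u')-L(u)\big).
\end{equation}

(i) Every gradient trajectory of an analytic function on a compact analytic manifold converges to a critical point \cite{Lo}. The energy does not increase, so \eqref{eq:value} gives the bound on $R$. For a diffeomorphism, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{Lee}. Applied to the time-one map, this shows that the Hessian of $L$ at the limit is positive semidefinite for almost every initial state. At a critical point, $X_\xi^2L=\operatorname{Hess}L(X_\xi,X_\xi)$. The left side of \eqref{eq:curv} is then nonnegative, which bounds $\Phi$.

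(ii) On configurations, $|X_\xi|^2\le n$ and $\dv X_\xi=\sum_i(1-d\ip\xi{u_i}^2)$. Hence Lemma~\ref{lem:noise} applies to $X_\xi$. Averaging over $\xi$, and using \eqref{eq:curv} and $\pi^2d(d+2)/16\le2d^2$, gives the first bound. By the Fokker--Planck equation, the free energy $\E\,L(u(t))+\tau H(\nu_t)$ has derivative $-\mathcal I_t\le0$. Therefore $\E\,L(u(t))\le\E\,L(u(0))+\tau H(\nu_0)$, and \eqref{eq:value} gives the second bound.
\end{proof}

\subsection{A machine that approaches the Goemans--Williamson ratio}

Theorem~\ref{thm:dyn} shows that the concave coupling does the work of random rounding. The same network can supply a good initial state if it first runs with the cosine coupling. Let $\GW=\min_{0<x\le\pi}\frac{2x}{\pi(1-\cos x)}\approx0.878$.

\begin{corollary}\label{cor:gw}
Let $d\ge2$ and $0<\delta<1$. With $C=4096$, set
\[
N=\Big\lceil\frac{Cnm}{\delta^3}\Big\rceil,\qquad\tau=\frac{\delta^3}{Cn^3d^4},\qquad T=\frac{16m^2}{\tau^3}.
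\]
Start \eqref{eq:sde} from a uniformly random state. Use $g=\cos$ until time $T$, and $g=q_{\delta,N}$ afterwards. Then, for every $t\ge2T$,
\[
\E\,r(u(t))\le\frac\delta{16},\qquad
\E\,W\big(\sigma(u(t))\big)\ge\Big(\GW\Big(1-\frac1{2(d-1)}\Big)-\delta\Big)\Wmc .
\]
\end{corollary}

The proof is in the appendix. For unweighted graphs, all parameters are polynomial in $n$, $d$ and $1/\delta$. The machine uses only pair interactions along the edges and independent noise, and its output is read off by comparing each spin with the first. Under the unique games conjecture, it is NP-hard to approximate max-cut within any constant greater than $\GW$ \cite{KKMO}; a recent preprint \cite{OA} claims this unconditionally.

\section{Conclusion}

Strict concavity of the coupling is exactly what makes all local minima binary. The two end slopes then decide which cuts are stable, independently of the rank. The underlying mean value property also applies to smoothed couplings, where it gives approximate bi-stability in polynomial time. Several limitations remain. The necessity of concavity is proved on the circle, and we have not determined whether it persists for each fixed $d\ge3$. The exponents in Corollary~\ref{cor:gw} are large, and the machine switches its coupling once. It would be interesting to know whether a single time-independent coupling can give the same guarantee.

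\appendix
\section*{Appendix}

The use of relative Fisher information as a measure of stationarity follows \cite{BCESZ}. We bound it with the interpolation argument that Stein \cite{Stein} used to prove analyticity of symmetric Markov semigroups.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\mu$ be the probability density proportional to $e^{-L/\tau}$. Since $|L|\le m$, we have $|\log\mu|\le2m/\tau$. The generator $\mathcal A$ is self-adjoint and nonpositive on $L^2(\mu)$, and $h_t=\nu_t/\mu$ equals $e^{t\mathcal A}h_0$. By the maximum principle, $|\log h_t|\le K$. Note that $K\ge2$. Integration by parts gives
\begin{equation}\label{eq:fisher}
\mathcal I_t=\tau^2\int\frac{|\nabla h_t|^2}{h_t}\,\mu=-\tau\int(\partial_th_t)(\log h_t)\,\mu\le\tau K\|\partial_th_t\|_{L^1(\mu)} .
\end{equation}

Fix a real function $\psi$ with $|\psi|\le1$, and let $f(\zeta)=\int(e^{\zeta\mathcal A}h_0)\,\psi\,\mu$. By the spectral theorem, $f$ is holomorphic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and bounded by $\|h_0\|_{L^2(\mu)}\le e^{K/2}$. On the positive real axis, $|f|\le1$. The three lines theorem, in the variable $\log\zeta$, yields $|f(\zeta)|\le e^{K|\arg\zeta|/\pi}$. On the circle $|\zeta-t|=t/K$ we have $|\arg\zeta|\le\pi/(2K)$, so $|f|\le e^{1/2}<2$. Cauchy's estimate gives $|f'(t)|\le2K/t$. Taking the supremum over $\psi$ shows that $\|\partial_th_t\|_{L^1(\mu)}\le2K/t$. With \eqref{eq:fisher}, this proves the first claim.

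For the second claim, let $b=\ip Z{\nabla L+\tau\nabla\log\nu_t}+\tau\dv Z$. Integrating by parts and completing the square,
\[
\int(Z^2L)\,\nu_t=-\int(ZL)(Z\log\nu_t+\dv Z)\,\nu_t=\frac1\tau\int\big((ZL)^2-b\,ZL\big)\nu_t\ge-\frac1{4\tau}\int b^2\nu_t .
\]
Finally, $\int b^2\nu_t\le2n\mathcal I_t+2\tau^2n^2d^2\le4\tau\omega_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gw}]
In the first stage $h_0=1/\mu$. The maximum principle gives $|\log\nu_T|\le\log(\max\mu/\min\mu)\le2m/\tau$. Thus $K=4m/\tau$ is admissible in both stages, and $T=K^2/\tau$. Once either stage has run for a time $t\ge T$, we have $\mathcal I_t\le2\tau^2$ and $\omega_t\le\tau n^2d^2$.

\emph{The value at the switch.} We adapt the second variation argument of \cite{MMMO}. Let $\sigma^*$ be a maximum cut, and define the vector field
\[
Y_\xi(u)_i=\sigma_i^*\big(\xi-\ip\xi{u_i}u_i\big).
\]
It satisfies $|Y_\xi|^2\le n$ and $\dv Y_\xi=-(d-1)\sum_i\sigma_i^*\ip\xi{u_i}$, so Lemma~\ref{lem:noise} applies. For an edge $\{i,j\}$, write $a=\ip\xi{u_i}$, $b=\ip\xi{u_j}$, $c=\ip{u_i}{u_j}$ and $s=\sigma_i^*\sigma_j^*$. Then
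\[
Y_\xi c=\sigma_i^*(b-ac)+\sigma_j^*(a-bc),\qquad
Y_\xi^2c=(s-c)(2-a^2-b^2)-(\sigma_i^*a+\sigma_j^*b)\,Y_\xi c .
\]
Using $\E_\xi a^2=\E_\xi b^2=1/d$ and $\E_\xi ab=c/d$, we obtain
\[
\E_\xi\,Y_\xi^2c=\frac2d\big((d-1)(s-c)-s(1-c^2)\big).
\]
Let $Q=\frac12\sum_{\{i,j\}\in E}a_{ij}(1-\cos x_{ij})$ and $\beta_d=1-\frac1{2(d-1)}$. The weighted sum of $s-c$ over the edges is $2(Q-\Wmc)$, and that of $-s(1-c^2)$ is at most $\Wmc$. Hence, for the cosine energy,
\[
\E_\xi\,Y_\xi^2L\le\frac{4(d-1)}d\big(Q-\beta_d\Wmc\big).
\]
Lemma~\ref{lem:noise}, together with $4(d-1)/d\ge2$ and $R\ge\GW Q$, gives
\[
\E\,R(u(T))\ge\GW\beta_d\Wmc-\tfrac12\tau n^2d^2 .
\]

\emph{The entropy at the switch.} Let $J=\int|\nabla\log\nu_T|^2\nu_T$. Expanding the square and integrating by parts gives $\mathcal I_T=\E|\nabla L|^2-2\tau\,\E\,\Delta L+\tau^2J$. For the cosine energy, $\Delta L=-2(d-1)L$. Therefore
\[
\tau^2J\le2\tau^2+4\tau(d-1)m\le4\tau dm .
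\]
On a compact manifold of nonnegative Ricci curvature, the HWI inequality of Otto and Villani \cite[Corollary 20.13]{Vi} bounds $H(\nu_T)$ by $\sqrt J$ times the quadratic Wasserstein distance from $\nu_T$ to the uniform measure. This distance is at most the diameter $\pi\sqrt n$. Hence $\tau H(\nu_T)\le2\pi\sqrt{\tau ndm}$.

\emph{The second stage.} Let $t\ge2T$. By Theorem~\ref{thm:dyn}(ii) and \eqref{eq:read},
\[
\E\,r(u(t))^2\le\frac{8nm}{\delta N}+\frac{4\tau n^3d^4}\delta\le\frac{12\,\delta^2}C\le\Big(\frac\delta{16}\Big)^2,
\]
which proves the first claim. The same two results give
\[
\E\,W\big(\sigma(u(t))\big)\ge\GW\beta_d\Wmc-\frac{\delta m}4-\frac{\tau n^2d^2}2-\frac{3m}{\sqrt N}-\pi\sqrt{\tau ndm}-m\,\E\,r(u(t)).
\]
Each of the last four terms is at most $\delta m/16$ in absolute value. The total loss is thus at most $\delta m/2\le\delta\Wmc$.
\end{proof}

\end{document}
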